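\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\title{Rational approximation of the Wiener-Hopf equations without spectral factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wiener-Hopf equations are often solved after replacing the spectral density with that of a fitted autoregression, and Baxter's inequality then controls the error. This argument uses spectral factorization to make the fit a linear problem. It breaks down for random fields, for graphical models, and when lags are omitted from the inverse spectral density. In these settings the natural fit is the Gaussian Markov (maximum entropy) model, which is defined by nonlinear equations.

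We consider a vector-valued stationary field on $\Z^d$ whose spectral density is bounded and bounded away from zero. If $d\leq 2$ and the autocovariance satisfies $\sum_r|r|^d|c(r)|<\infty$, we prove that the Markov fits, over every choice of lags and graph, are uniformly well conditioned and satisfy Baxter's inequality with a single constant. This gives the exact order of the worst-case $\ell_1$ error in the Wiener-Hopf solution over all observation sets. Both restrictions are sharp. Under any lower moment condition, and for analytic spectral densities when $d\geq3$, omitting one pair of lags can make the fits diverge. In every dimension, the inequality holds for all sufficiently large lag sets if the autocovariance is absolutely summable. For scalar fields, absolute summability is also necessary for these large fits to be uniformly well conditioned.
\end{abstract}

\section{Introduction}\label{sec:intro}

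The Wiener-Hopf equations are the normal equations of linear filtering \citep{wiener}. Let $\{X_j:j\in\Z^d\}$ be a zero mean, weakly stationary field with values in $\mathbb{R}^m$. We write $c(r)=\Ex X_rX_0'$ for its autocovariance and $f(\omega)=\sum_r c(r)e^{ir\cdot\omega}$ for its spectral density. If the field is observed on $S\subset\Z^d$, the coefficients of the best linear predictor $\sum_{j\in S}h_j'X_j$ of a variable $Y$ solve
\begin{equation}\label{eq:WH}
g_\ell=\sum_{j\in S}c(\ell-j)h_j\qquad \ell\in S,
\end{equation}
where $g_\ell=\Ex X_\ell Y$. We abbreviate this to $g=T_S(f)h$. In the classical case $d=m=1$, the set $S$ is a half-line, and (\ref{eq:WH}) is solved by factorizing $f$.

For this case, \citet{sry} showed that the solution can be found by first extending $g$ to all of $\Z$ using linear prediction, and then dividing by $f$ in the frequency domain. They also bounded the error made when $f$ is replaced by the spectral density of the best fitting autoregression of order $n$. Their bound assumes $\sum_r|r|^K|c(r)|<\infty$ for some $K>1$ and rests on the inequality of \citet{baxter62,baxter63}. That inequality says that the total error in the fitted coefficients is at most a constant times the total size of the omitted ones. They left the multivariate case open.

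Prediction and deconvolution make sense for any $d$, $m$ and $S$. What needs rethinking is the approximation, since a positive trigonometric polynomial in two variables is in general not the squared modulus of a polynomial. The standard replacement for an autoregression is a Gaussian Markov model, or conditional autoregression \citep{besag,rue}. One chooses a finite set of lags $\Lambda$ and seeks a positive trigonometric polynomial $q_\Lambda$, with lags in $\Lambda$, such that the spectral density $q_\Lambda^{-1}$ reproduces $c(r)$ on $\Lambda$. This is the best fit under the Whittle likelihood. It is also the maximum entropy extension of the covariances on $\Lambda$, and the stationary form of covariance selection \citep{dempster}. If $d=1$ and $\Lambda=\{-n,\ldots,n\}$, it is the Yule-Walker autoregression. Allowing a different set of lags for each pair of components includes the graphical models of \citet{dahlhaus}.

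For a general $\Lambda$, the equations that define $q_\Lambda$ are nonlinear. In the scalar case they are known to have a positive solution when $d\leq2$, and they can fail to have one when $d\geq3$ \citep{woods,kunsch,lang,bl93,ringh}. These existence results treat one $\Lambda$ at a time and give no bound that is uniform in $\Lambda$. The convergence of maximum entropy estimates as moments are added was studied by \citet{bl91}. Baxter's inequality has been extended to multivariate series \citep{cheng}, to long memory \citep{ikp}, to general right-hand sides and filters \citep{inoueyang,yang}, and to one-sided autoregressions in the plane \citep{meyer}. All of these extensions concern linear least squares problems. To our knowledge, no such inequality is known for the Markov fit with a general set of lags, even when $d=m=1$.

In this paper we prove one, and determine its range of validity. Suppose that $f$ is bounded and bounded away from zero, that $d\leq2$, and that $\sum_r|r|^d|c(r)|<\infty$. In the scalar case, with $\gamma(r)$ denoting the Fourier coefficients of $1/f$, the inequality reads
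\begin{equation}\label{eq:baxter}
\sum_{r\in\Z^d}|\widehat q_\Lambda(r)-\gamma(r)|\leq C\sum_{r\notin\Lambda}|\gamma(r)|
\end{equation}
for \emph{every} finite symmetric $\Lambda$ containing $0$, with $C$ independent of $\Lambda$. On the scale of conditions $\sum_r(1+|r|)^K|c(r)|<\infty$, this conclusion is guaranteed if and only if $d\leq2$ and $K\geq d$.

When the right side of (\ref{eq:baxter}) is small, the inequality can be proved by perturbation, and this works in every dimension. The difficulty lies with misspecified models, for which there is no known solution to perturb. For these we use the fact that a shift in frequency preserves the model. This leads to an energy bound for $\log q_\Lambda$ that does not involve $\Lambda$. In two dimensions the energy is scale invariant, and the bound just fails to control $\log q_\Lambda$ pointwise. A second identity shows that the energy cannot concentrate.

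In Section \ref{sec:markov} we state the resulting stability theorem, which also covers penalized fits, and show that its conditions are sharp. In Section \ref{sec:approx} we obtain Baxter's inequality and the error in the solution of (\ref{eq:WH}). We also characterize, for scalar fields in any dimension, when all large fits are stable. The proofs are collected in the Appendix.

\section{A Markov approach}\label{sec:markov}

\subsection{Notation and Assumptions}

We use $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. An integral with no stated domain is the average over the torus $[-\pi,\pi)^d$. For a matrix function $u(\omega)=\sum_r\widehat u(r)e^{ir\cdot\omega}$, we let $\|u\|_p$ be the $\ell_p$ norm of the array of all \emph{coefficients} $\widehat u_{ab}(r)$. Norms of functions are written $\|u\|_{L_p}$. The Wiener algebra is $\A=\{u:\|u\|_1<\infty\}$. We call $u$ \emph{positive} if $u(\omega)$ is Hermitian and positive definite at every $\omega$. By Wiener's lemma, a positive element of $\A$ has its inverse in $\A$.

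\begin{assumption}\label{assum:A}
For some $M\geq1$:
\begin{itemize}
\item[(i)] $M^{-1}I\leq f(\omega)\leq MI$ for almost all $\omega$.
\item[(ii)] $d\in\{1,2\}$, $f$ is continuous, and $|f(\omega+t)-2f(\omega)+f(\omega-t)|\leq M|t|^d$ for all $\omega$ and $t$.
\end{itemize}
\end{assumption}
When $d\leq2$, part (ii) holds if $\sum_r|r|^d|c(r)|<\infty$. It also holds if $d=1$ and $f$ is Lipschitz, or if $d=2$ and $f$ has bounded second derivatives.

A \emph{pattern} is a finite set $\Lambda\subset\Z^d\times\{1,\ldots,m\}^2$ that contains every triple $(0,a,a)$ and is invariant under $(r,a,b)\mapsto(-r,b,a)$. For $m=1$ it is a finite symmetric set of lags containing $0$. The operator $P_\Lambda$ keeps the coefficients $\widehat u_{ab}(r)$ with $(r,a,b)\in\Lambda$ and sets the others to zero. We let $V_\Lambda$ be the real vector space of Hermitian functions $q$ with $P_\Lambda q=q$.

The \emph{Markov fit} $q_\Lambda$ is the minimizer of the Whittle criterion
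\begin{equation*}
\mathcal L(q)=\int\big\{\tr(qf)-\log\det q\big\}
\end{equation*}
over the non-negative definite $q\in V_\Lambda$. Under Assumption \ref{assum:A}(i), $\mathcal L$ is coercive, lower semicontinuous, and strictly convex where it is finite. Thus $q_\Lambda$ exists and is unique, although it may be singular at some frequencies. By convexity, a positive $q\in V_\Lambda$ equals $q_\Lambda$ if and only if it matches the covariances on $\Lambda$, that is,
\begin{equation}\label{eq:match}
P_\Lambda q^{-1}=P_\Lambda f.
\end{equation}
We measure the size of the omitted inverse autocovariances by
\begin{equation*}
\tau_p(\Lambda)=\|f^{-1}-P_\Lambda f^{-1}\|_p .
\end{equation*}

\subsection{Solving the fitted equations using linear prediction}

We first explain how the method of \citet{sry} applies to a Markov model. Let $q\in V_\Lambda$ be positive, let $w=q^{-1}$, and let $g$ be square summable on $S$. Extend $h=T_S(w)^{-1}g$ by zero outside $S$, and put $\bar g=T_{\Z^d}(w)h$. Then $\bar g=g$ on $S$. For $\ell\notin S$, the value $\bar g_\ell$ is obtained by applying to $g$ the weights of the best linear predictor of $X_\ell$ from $S$ under the model $w$. Deconvolution gives
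\begin{equation}\label{eq:deconv}
h_\ell=\sum_r\widehat q(r)\,\bar g_{\ell-r}\qquad\ell\in\Z^d,
\end{equation}
which is a finite sum. For $\ell\notin S$ the left side is zero. Hence the predicted values solve a sparse positive definite system with matrix $T_{\Z^d\setminus S}(q)$.

No factorization is involved. However, the method is only useful if $q$ and $q^{-1}$ remain under control as the pattern varies. We turn to this question next.

\subsection{Stability of general Markov fits}

The following theorem is our main estimate. It requires less than the matching equations (\ref{eq:match}): a sign condition at each lag is enough.

\begin{theorem}[Stability theorem]\label{thm:stable}
Suppose Assumption \ref{assum:A}(i,ii) holds. Let $q$ be a positive trigonometric polynomial of any degree, and let $w=q^{-1}$. Suppose that $\tr\widehat w(0)\leq\tr c(0)$ and
\begin{equation}\label{eq:sign}
\operatorname{Re}\tr\big[\widehat q(r)^*\{\widehat w(r)-c(r)\}\big]\geq0\qquad r\in\Z^d.
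\end{equation}
Then there are constants $C_0$ and $\alpha>0$, depending only on $m$ and $M$, such that
\begin{equation}\label{eq:stable}
C_0^{-1}I\leq q(\omega)\leq C_0I\ \text{ for all }\omega,\qquad \sum_r(1+|r|)^{\alpha}|\widehat q(r)|\leq C_0.
\end{equation}
\end{theorem}
\noindent PROOF. See Appendix \ref{sec:proof}. \hfill$\Box$

\vspace{1em}

Condition (\ref{eq:sign}) is also met when coefficients are shrunk rather than deleted. By a \emph{shrinkage penalty} we mean a finite convex function $\Pi$ on $V_\Lambda$ that depends only on the moduli $|\widehat q_{ab}(r)|$, is non-decreasing in each of them, and does not involve the diagonal of $\widehat q(0)$. The lasso, group lasso and ridge penalties are examples, with any non-negative weights.

\begin{corollary}\label{cor:fit}
Suppose Assumption \ref{assum:A}(i,ii) holds. For every pattern $\Lambda$ and every shrinkage penalty $\Pi$, the minimizer of $\mathcal L+\Pi$ over the non-negative definite $q\in V_\Lambda$ is positive and satisfies (\ref{eq:stable}). In particular, this is true of every $q_\Lambda$.
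\end{corollary}
\noindent PROOF. See Appendix \ref{sec:proof}. \hfill$\Box$

\vspace{1em}

The next result shows that neither the dimension nor the order of smoothness can be improved. We write $e_1,\ldots,e_d$ for the coordinate vectors.

\begin{theorem}\label{thm:sharp}
Let $m=1$ and $K\geq0$, and suppose that $d\geq3$ or $K<d$. Define
\begin{equation*}
\Lambda_n=\{-n,\ldots,n\}^d\setminus\{e_1,-e_1\}.
\end{equation*}
There is a continuous, strictly positive spectral density with $\sum_r(1+|r|)^K|c(r)|<\infty$ for which $\|q_{\Lambda_n}\|_2\to\infty$. If $d\geq3$, it can be chosen real analytic.
\end{theorem}
\noindent PROOF. See Appendix \ref{sec:proof}. \hfill$\Box$

\begin{remark}[Two ways in which a fit can degenerate]
The classical difficulty for $d\geq3$ is that $q_\Lambda$ can have a zero, in which case a singular spectral measure may be needed to match the covariances \citep{lang,ringh}. Theorem \ref{thm:sharp} describes the dual phenomenon, where mass concentrates in $q_\Lambda$ itself. Theorem \ref{thm:stable} excludes both.
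\end{remark}

\section{Finite order Markov approximations}\label{sec:approx}

We now bound the error made by using the fitted model in (\ref{eq:WH}). To allow for estimation, we add an error $e\in V_\Lambda$ to the covariances that are matched. We write $\|\cdot\|_{p\to p}$ for the operator norm on $\ell_p$.

\begin{theorem}[Approximation theorem]\label{thm:approx}
Suppose Assumption \ref{assum:A}(i) holds. There are constants $\eta>0$ and $C$ such that the conclusion below holds in each of the following cases.
\begin{itemize}
\item[(a)] Assumption \ref{assum:A}(ii) holds and $\Lambda$ is any pattern. Here $\eta$ and $C$ depend only on $m$ and $M$.
\item[(b)] $d\geq1$ is arbitrary, $\sum_r|c(r)|<\infty$, and $\Lambda$ is any pattern with $\tau_1(\Lambda)\leq\eta$. Here $\eta$ and $C$ depend only on $f$.
\end{itemize}
For every $e\in V_\Lambda$ with $\|e\|_1\leq\eta$, there is a unique positive $q\in V_\Lambda$ with $P_\Lambda q^{-1}=P_\Lambda f+e$. When $e=0$ it is $q_\Lambda$. For all $1\leq p\leq\infty$,
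\begin{equation}\label{eq:B1}
\tau_p(\Lambda)\leq\|q-f^{-1}\|_p\leq C\{\tau_p(\Lambda)+\|e\|_p\}
\end{equation}
and
\begin{equation}\label{eq:B2}
\sup_{S\subset\Z^d}\big\|T_S(q^{-1})^{-1}-T_S(f)^{-1}\big\|_{p\to p}\leq C\{\tau_1(\Lambda)+\|e\|_1\}.
\end{equation}
For $p=1$, the left side of (\ref{eq:B2}) is at least $\tau_1(\Lambda)/m$.
\end{theorem}
\noindent PROOF. See Appendix \ref{sec:proof}. \hfill$\Box$

\vspace{1em}

Together with Theorem \ref{thm:sharp}, this settles which moment conditions give Baxter's inequality for all patterns.

\begin{corollary}\label{cor:iff}
Let $m=1$, $d\geq1$ and $K\geq0$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $f$ that satisfies Assumption \ref{assum:A}(i) and $\sum_r(1+|r|)^K|c(r)|<\infty$, there is a constant $C$ such that (\ref{eq:baxter}) holds for all patterns $\Lambda$.
\item[(b)] $d\leq2$ and $K\geq d$.
\end{itemize}
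\end{corollary}
\noindent PROOF. Under (b), Theorem \ref{thm:approx}(a) applies. If (b) fails, the density in Theorem \ref{thm:sharp} has $\|q_{\Lambda_n}\|_1\to\infty$, whereas $\tau_1(\Lambda_n)\leq\|f^{-1}\|_1<\infty$. \hfill$\Box$

\vspace{1em}

For large patterns, Theorem \ref{thm:approx}(b) needs only absolute summability. Our last result shows that this condition is necessary, even for the fits to stay bounded above and below. It is a counterpart on $\Z^d$ of the equivalence proved by \citet{baxter61} for autoregressions.

\begin{theorem}\label{thm:converse}
Let $m=1$ and $d\geq1$, and suppose Assumption \ref{assum:A}(i) holds. The following are equivalent.
\begin{itemize}
\item[(a)] $\sum_r|c(r)|<\infty$.
\item[(b)] For every $\varepsilon>0$ there is a pattern $\Lambda_0$ such that $\|q_\Lambda-f^{-1}\|_1\leq\varepsilon$ for all patterns $\Lambda\supset\Lambda_0$.
\item[(c)] There are a pattern $\Lambda_0$ and $\kappa\geq1$ such that $\kappa^{-1}\leq q_\Lambda\leq\kappa$ for all patterns $\Lambda\supset\Lambda_0$.
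\end{itemize}
\end{theorem}
\noindent PROOF. See Appendix \ref{sec:proof}. \hfill$\Box$

\begin{remark}[Comparison with the autoregressive bound]
Suppose Assumption \ref{assum:A}(i) holds and $\sum_r(1+|r|)^K|c(r)|<\infty$. By the weighted form of Wiener's lemma, $\tau_1(\Lambda)=o(n^{-K})$ if $\Lambda$ contains all triples with $|r|\leq n$. Then (\ref{eq:B2}) with $p=1$ and $e=0$ shows that the transfer function of the solution has uniform error $o(n^{-K})\|g\|_1$, for any $d$, $m$ and $S$. The pointwise bound of \citet{sry} for the scalar half-line has leading order $n^{1-K}$, but it allows $g$ to be merely square summable.
\end{remark}

\begin{remark}[Patterns chosen from the data]
If the model is fitted to sample covariances, then $e$ consists of their errors on $\Lambda$. In case (a), the constants do not depend on $\Lambda$. Hence the bounds hold simultaneously for all patterns on which these errors sum to at most $\eta$ in absolute value. This includes misspecified patterns and patterns selected from the same data.
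\end{remark}

\begin{remark}[Infinite patterns]
Suppose Assumption \ref{assum:A}(i,ii) holds, and allow $\Lambda$ to be infinite. The set defined by (\ref{eq:stable}) is compact in $\A$. Taking a limit of fits along finite patterns that increase to $\Lambda$ therefore gives a positive $q\in\A$, with coefficients in $\Lambda$, that solves (\ref{eq:match}). It is unique by (\ref{eq:mono}) below. Thus covariance selection is solvable on every translation invariant graph in one and two dimensions.
\end{remark}

\appendix

\section{Proofs}\label{sec:proof}

We use $C$ for a constant whose value can change between appearances. For positive definite matrices $q$ and $q'$, and $L=\log(q^{-1/2}q'q^{-1/2})$, direct multiplication gives
\begin{equation}\label{eq:mono}
-\tr\big[(q'-q)(q'^{-1}-q^{-1})\big]=2\tr(\cosh L-I).
\end{equation}
The right side is non-negative, and it vanishes only if $q=q'$.

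\vspace{1em}

\noindent{\bf PROOF of Theorem \ref{thm:stable}} \hspace{0.3em}
All constants in this proof depend only on $m$ and $M$. The use of difference quotients, and the absorption argument of \citet{gehring} in Step 5, are borrowed from elliptic regularity theory.

Summing (\ref{eq:sign}) over $r$ gives $\int\tr(qf)\leq m$. Together with the condition on $\tr\widehat w(0)$, this yields
\begin{equation}\label{eq:L1}
\int\tr q+\int\tr w\leq C.
\end{equation}
Let $D$ be a real linear combination of translations and partial derivatives. Multiplying (\ref{eq:sign}) by the squared modulus of the symbol of $D$ and summing over $r$ gives
\begin{equation}\label{eq:key}
-\int\tr(Dq\,Dw)\leq-\int\tr(Dq\,Df).
\end{equation}
Since $q$ is a polynomial, both sides are finite sums of Fourier coefficients.

Let $L(\omega,\omega')=\log\{q(\omega)^{-1/2}q(\omega')q(\omega)^{-1/2}\}$, and let $\rho(\omega,\omega')$ be its spectral norm. For a unit vector $y\in\mathbb C^m$ put $u_y=\log(y^*qy)$. Then
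\begin{equation}\label{eq:rho}
\rho(\omega,\omega')=\max_y|u_y(\omega')-u_y(\omega)|,\qquad e^{-\rho}q(\omega)\leq q(\omega')\leq e^{\rho}q(\omega).
\end{equation}
By (\ref{eq:L1}) and (\ref{eq:rho}), the first half of (\ref{eq:stable}) follows once we show that $\sup\rho\leq C$. For the second half we use the following consequence of the Cauchy-Schwarz inequality on dyadic shells:
\begin{equation}\label{eq:shell}
\sum_{R\leq|r|_\infty<2R}|\widehat u(r)|^2\leq CR^{-d-\varepsilon}\ \text{ for all }R\geq1
\quad\Longrightarrow\quad\sum_{r\neq0}|r|^{\varepsilon/4}|\widehat u(r)|\leq C_\varepsilon.
\end{equation}
We write $\delta_tu(\omega)=u(\omega+t)-u(\omega)$ and $\rho_t(\omega)=\rho(\omega,\omega+t)$.

\vspace{0.5em}
\noindent\emph{Step 1. Continuity in the mean.} By (\ref{eq:mono}) and (\ref{eq:key}) with $D=\delta_t$,
\begin{equation}\label{eq:first}
\int\rho_t^2\leq2\int(\cosh\rho_t-1)\leq-\int\tr(\delta_tq\,\delta_tf).
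\end{equation}
The right side equals $\int\tr[q(\omega)\{f(\omega+t)-2f(\omega)+f(\omega-t)\}]$. By (\ref{eq:L1}) and Assumption \ref{assum:A}(ii), it is at most $C|t|^d$.

Put $v=\tr q$, so that $|\log v(\omega)-\log v(\omega')|\leq\rho(\omega,\omega')$. For a cube $Q$ of side $s\leq2\pi$, symmetrizing the double integral gives
\begin{align*}
\frac1{s^{2d}}\int_Qv\,d\omega\int_Q\frac{d\omega}{v}
&\leq1+\frac1{s^{2d}}\int_Q\int_Q\{\cosh\rho(\omega,\omega')-1\}\,d\omega\,d\omega'\\
&\leq1+\frac C{s^{2d}}\int_{|t|\leq\sqrt d\,s}|t|^d\,dt\leq C.
\end{align*}
By periodicity a similar bound holds for larger cubes. Thus $v$ is a Muckenhoupt $A_2$ weight with constant at most $C$. The reverse H\"older inequality \citep{coifman} states that such a weight satisfies $\|v\|_{L_{1/(1-\theta)}}\leq C\|v\|_{L_1}$, where $C$ and $\theta\in(0,1/2]$ depend only on $d$ and the $A_2$ constant.

By (\ref{eq:rho}), $|\delta_tq(\omega)|\leq C\{v(\omega)+v(\omega+t)\}\min\{1,\rho_t(\omega)\}$. H\"older's inequality and (\ref{eq:first}) now give
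\begin{equation}\label{eq:cont}
\|\delta_tq\|_{L_1}\leq C\Big(\int\rho_t^2\Big)^{\theta}\leq C|t|^\theta\qquad|t|\leq1.
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 2. The case $d=1$.} Assumption \ref{assum:A} implies that $|\delta_tf|\leq C|t|\log(2/|t|)$ for $|t|\leq1$ \citep[Chapter II, Section 3]{zygmund}. Substituting this and (\ref{eq:cont}) into (\ref{eq:first}) gives
\begin{equation*}
\int\rho_t^2\leq C|t|^{1+\theta/2}.
\end{equation*}
By (\ref{eq:rho}), $\|\delta_tu_y\|_{L_2}^2$ obeys the same bound. We take $t=1/R$ and apply Parseval's identity and (\ref{eq:shell}). This bounds the oscillation of $u_y$ uniformly in $y$, so $\sup\rho\leq C$.

It follows that $|\delta_tq|\leq C\rho_t$. The same argument applied to $q$ in place of $u_y$ gives the second half of (\ref{eq:stable}). From now on $d=2$.

\vspace{0.5em}
\noindent\emph{Step 3. A second order inequality.} Assumption \ref{assum:A}(ii) implies that the weak derivatives $\partial_i^2f$ are bounded by $M$. Define
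\begin{equation*}
Z_i=q^{-1/2}(\partial_iq)q^{-1/2}=-q^{1/2}(\partial_iw)q^{1/2},\qquad\xi=\max(|Z_1|,|Z_2|),
\end{equation*}
and note that $|\nabla u_y|\leq\sqrt2\,\xi$. Taking $D=\partial_i$ in (\ref{eq:key}) gives $\int|Z_i|^2\leq\int\tr(q\,\partial_i^2f)$. Therefore
\begin{equation}\label{eq:energy}
\int\xi^2\leq C.
\end{equation}
Our aim is to raise the exponent in (\ref{eq:energy}) above two.

Let $0<t\leq1$ be a scalar, and put $D=\delta_{te_i}-t\partial_i$ and $L=L(\omega,\omega+te_i)$. With the Hermitian matrices $E=\cosh L-I$ and $F=\sinh L-tZ_i$, we have
\begin{equation}\label{eq:EF}
\begin{split}
q^{-1/2}(Dq)q^{-1/2}&=e^L-I-tZ_i=E+F,\\
q^{1/2}(Dw)q^{1/2}&=e^{-L}-I+tZ_i=E-F.
\end{split}
\end{equation}
Hence $-\tr(Dq\,Dw)=|F|^2-|E|^2$.

To bound the right side of (\ref{eq:key}), write $D=t\partial_iG$, where $Gu=\int_0^1\delta_{ste_i}u\,ds$. By integration by parts and (\ref{eq:cont}),
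\begin{equation*}
-\int\tr(Dq\,Df)=t^2\int\tr\big(Gq\;G\partial_i^2f\big)\leq Ct^{2+\theta}.
\end{equation*}
Let $\Theta(s)=s^4e^{2s}$. Since $|E|^2\leq C\Theta(\rho_{te_i})$, inequality (\ref{eq:key}) yields
\begin{equation}\label{eq:second}
\int(|E|^2+|F|^2)\leq C\int\Theta(\rho_{te_i})+Ct^{2+\theta}.
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 4. The nonlinear term.} We show that
\begin{equation}\label{eq:theta}
\int\Theta(\rho_{te_i})\leq C\int\min\{(t\xi)^4,\,t\xi\}.
\end{equation}
Fix $\omega_0$, let $B$ be the disc of radius $2$ about the origin, and put $\zeta(x)=t\xi(\omega_0+tx)$ for $x\in B$. Because $d=2$, (\ref{eq:energy}) gives $\int_B\zeta^2dx\leq C$.

A smooth function $u$ on $B$ differs from its mean at $x$ by at most $C\int_B|\nabla u(z)||x-z|^{-1}dz$ \citep[Lemma 7.16]{gt}. We apply this to each $u_y(\omega_0+t\,\cdot)$ and obtain
\begin{equation}\label{eq:pot}
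\rho(\omega_0+tx,\omega_0+tx')\leq C_1\sum_{k=1}^2\{J_k(x)+J_k(x')\}\qquad x,x'\in B,
\end{equation}
where
\begin{equation*}
J_1(x)=\int_{B\cap\{\zeta\leq1\}}\frac{\zeta(z)}{|x-z|}dz,\qquad J_2(x)=\int_{B\cap\{\zeta>1\}}\frac{\zeta(z)}{|x-z|}dz.
\end{equation*}
The function $J_1$ is bounded by an absolute constant. Thus, by Young's inequality,
\begin{equation*}
\int_B\Theta(4C_1J_1)\,dx\leq C\int_BJ_1^4\,dx\leq C\int_{B\cap\{\zeta\leq1\}}\zeta^4\,dx.
\end{equation*}
For $J_2$ we use Trudinger's inequality \citep[Lemma 7.13]{gt}. It gives absolute constants $c_1,c_2>0$ such that $\int_B\exp\{c_1J_2^2/\|\zeta\|_{L_2(B)}^2\}dx\leq c_2$. Hence $\int_Be^{aJ_2}dx\leq C_a$ for each fixed $a$. The kernel $|x|^{-1}$ is locally in $L_{3/2}$, and $\Theta(4C_1s)\leq Cse^{as}$ for a suitable $a$. By the inequalities of H\"older and Young,
\begin{equation*}
\int_B\Theta(4C_1J_2)\,dx\leq C\|J_2\|_{L_{3/2}(B)}\|e^{aJ_2}\|_{L_3(B)}\leq C\int_{B\cap\{\zeta>1\}}\zeta\,dx.
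\end{equation*}
Now take $x'=x+e_i$ in (\ref{eq:pot}). Since $\Theta$ is increasing, the last two bounds give
\begin{equation*}
\int_{|x|<1}\Theta\big(\rho_{te_i}(\omega_0+tx)\big)dx\leq C\int_B\min(\zeta^4,\zeta)\,dx.
\end{equation*}
Averaging over $\omega_0$ proves (\ref{eq:theta}).

\vspace{0.5em}
\noindent\emph{Step 5. Higher integrability.} We claim that, wherever $t|Z_i|>1$,
\begin{equation*}
t^2|Z_i|^2\leq C\{|F|^2+\Theta(\rho_{te_i})\}.
\end{equation*}
Indeed, if $|\sinh L|\leq t|Z_i|/2$, then $t|Z_i|\leq2|F|$. Otherwise $|\sinh L|>1/2$. In that case $\rho_{te_i}$ is bounded below by a positive constant, and $t^2|Z_i|^2\leq4|\sinh L|^2\leq C\Theta(\rho_{te_i})$.

We integrate the claim, sum over $i$, and use (\ref{eq:second}) and (\ref{eq:theta}). With $\lambda=1/t$, the result is
\begin{equation*}
\int\xi^2\,1_{\{\xi>\lambda\}}\leq C\int\min\{\lambda^{-2}\xi^4,\,\lambda\xi\}+C\lambda^{-\theta}\qquad\lambda\geq1.
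\end{equation*}
Let $0<\varepsilon\leq\theta/2$. Multiply by $\varepsilon\lambda^{\varepsilon-1}$ and integrate over $\lambda\geq1$. The left side becomes $\int\xi^2(\xi^\varepsilon-1)_+$. On the right side we use
\begin{equation*}
\int_0^\infty\min\{\lambda^{-2}\xi^4,\lambda\xi\}\lambda^{\varepsilon-1}d\lambda=\Big(\frac1{1+\varepsilon}+\frac1{2-\varepsilon}\Big)\xi^{2+\varepsilon}.
\end{equation*}
This gives
\begin{equation*}
\int\xi^{2+\varepsilon}\leq\int\xi^2+C_2\varepsilon\int\xi^{2+\varepsilon}+C_2,
\end{equation*}
where $C_2$ does not depend on $\varepsilon$. The integrals are finite because $q$ is smooth and positive. We fix $\varepsilon$ with $C_2\varepsilon\leq1/2$ and conclude from (\ref{eq:energy}) that $\int\xi^{2+\varepsilon}\leq C$.

By Morrey's inequality, the oscillation of $u_y$ is at most $C\|\nabla u_y\|_{L_{2+\varepsilon}}\leq C$. Thus $\sup\rho\leq C$, which gives the first half of (\ref{eq:stable}).

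Finally, $\min(s^4,s)\leq s^{2+\varepsilon}$, so (\ref{eq:EF})--(\ref{eq:theta}) give $\int|Dq|^2\leq Ct^{2+\varepsilon}$. The symbol of $D$ has modulus at least $t|r_i|-2$. Taking $t=3/R$ and both values of $i$, we obtain
\begin{equation*}
\sum_{|r|_\infty\geq R}|\widehat q(r)|^2\leq CR^{-2-\varepsilon}\qquad R\geq3.
\end{equation*}
The same bound holds for $1\leq R<3$ because $q$ is bounded. The second half of (\ref{eq:stable}) now follows from (\ref{eq:shell}). \hfill$\Box$

\vspace{1em}

\noindent{\bf PROOF of Corollary \ref{cor:fit}} \hspace{0.3em}
Suppose first that the minimizer $q$ is positive. Adding a multiple of $I$ to $q$ leaves $\Pi$ unchanged, so $\tr\widehat w(0)=\tr c(0)$. Multiplying the coefficients at lags $\pm r$ by $1-s$, for small $s>0$, does not increase $\Pi$. Hence it cannot decrease $\mathcal L$, and differentiating at $s=0$ gives (\ref{eq:sign}). Thus a positive minimizer satisfies (\ref{eq:stable}).

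To prove positivity, put $f_s=(1-s)I+sf$ for $0\leq s\leq1$. Each $f_s$ satisfies Assumption \ref{assum:A} with the same $M$. Let $q_s$ be the corresponding minimizer, so that $q_0=I$. By coercivity, the $q_s$ form a bounded set in $V_\Lambda$. By lower semicontinuity, any limit point of $q_{s'}$ as $s'\to s$ is a minimizer for $f_s$, and so equals $q_s$. Thus $s\mapsto q_s$ is continuous.

The set of $s$ for which $q_s$ is positive is therefore open in $[0,1]$. It is closed by (\ref{eq:stable}), and it contains $0$. Hence it contains $1$. \hfill$\Box$

\vspace{1em}

\noindent{\bf PROOF of Theorem \ref{thm:sharp}} \hspace{0.3em}
Take $\sigma=2$ if $d\geq3$, and $K<\sigma<d$ otherwise. Let $\varphi(\omega)=d^{-1}\sum_i\cos\omega_i$ and
\begin{equation*}
f_0(\omega)=\{1-\varphi(\omega)\}^{\sigma/2}e^{\beta\cos\omega_1}.
\end{equation*}
This function vanishes only at the origin, and $1/f_0$ is integrable because $\sigma<d$. Choose $\beta$ so large that
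\begin{equation*}
a=-\int f_0^{-1}\cos\omega_1>0.
\end{equation*}
For small $\varepsilon>0$, the even function $f=f_0+\varepsilon\cos\omega_1$ is strictly positive. It is analytic if $d\geq3$.

If $d\leq2$, then $(1-\varphi)^{\sigma/2}=1-\sum_{k\geq1}b_k\varphi^k$ with $0\leq b_k\leq Ck^{-1-\sigma/2}$. The coefficients of $\varphi^k$ form the law of a simple random walk after $k$ steps, whose $K$th absolute moment is at most $k^{K/2}$. Since $K<\sigma$, it follows that $\sum_r(1+|r|)^K|c(r)|<\infty$.

Every $q\in V_{\Lambda_n}$ has $\int q\cos\omega_1=0$. Hence on $V_{\Lambda_n}$ the criterion $\mathcal L$ differs by a constant from
\begin{equation*}
\mathcal J(q)=\int\{qf_0-1-\log(qf_0)\}\geq0.
\end{equation*}
Consider the measure with density $1/f_0$ and an additional atom of mass $a$ at the origin. Its Fourier coefficients at $\pm e_1$ are zero, so its product Fej\'er mean $p_n$ of degree $n$ belongs to $V_{\Lambda_n}$. Since $f_0$ is continuous, $\int p_nf_0\to1+af_0(0)=1$. By Jensen's inequality, $\int\log p_n\geq-\int\log f_0$. Therefore
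\begin{equation*}
0\leq\mathcal J(q_{\Lambda_n})\leq\mathcal J(p_n)\to0,
\end{equation*}
which implies that $q_{\Lambda_n}\to1/f_0$ in measure.

If a subsequence were bounded in $L_2$, it would converge to $1/f_0$ in $L_1$. This would give $\int f_0^{-1}\cos\omega_1=0$, contradicting $a>0$. Thus $\|q_{\Lambda_n}\|_2=\|q_{\Lambda_n}\|_{L_2}\to\infty$. \hfill$\Box$

\vspace{1em}

The proof of Theorem \ref{thm:approx} uses two lemmas. The first is a uniform version of the known Wiener lemma for infinite matrices \citep{baskakov,sjostrand}. We include a proof, which follows Sj\"ostrand's commutator argument. For an $n\times n$ function $b$ and $U\subset\Z^d\times\{1,\ldots,n\}$, let $T_U(b)$ be the principal submatrix of $(\widehat b(\ell-j))$ indexed by $U$. Note that $\|T_U(b)\|_{p\to p}\leq\|b\|_1$.

\begin{lemma}\label{lem:linear}
Let $\mathcal B$ be a compact subset of $\A$ consisting of positive $n\times n$ functions. Then $T_U(b)$ is invertible on $\ell_p(U)$, and $\|T_U(b)^{-1}\|_{p\to p}$ is bounded uniformly in $b\in\mathcal B$, $U$ and $1\leq p\leq\infty$.
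\end{lemma}
\noindent PROOF. By compactness, $b\geq aI$ for some $a>0$ and all $b\in\mathcal B$. Compactness also gives
\begin{equation*}
\epsilon_R=\sup_{b\in\mathcal B}\sum_r|\widehat b(r)|\min(1,|r|/R)\to0\qquad\text{as }R\to\infty.
\end{equation*}
For even $R$ and $s\in\Z^d$, put $\chi_s(j)=(1-|j-s|_\infty/R)_+$. Define $N(x)=\sum_s\|\chi_sx\|_2$, so that $n^{-1/2}\|x\|_1\leq N(x)\leq(2R+1)^d\|x\|_1$.

Let $U$ be finite, let $x$ be supported on $U$, and put $y=T_U(b)x$. Commuting $T_U(b)$ with $\chi_s$ gives
\begin{equation*}
a\|\chi_sx\|_2\leq\|T_U(b)\chi_sx\|_2\leq\|\chi_sy\|_2+\sum_r|\widehat b(r)|\,\|(\chi_s-\chi_{s-r})x\|_2.
\end{equation*}
The function $\chi_s-\chi_{s-r}$ is bounded by $\min(1,|r|/R)$ and is supported on two cubes of radius $R$. Each of these is covered by $2^d$ cubes of radius $R/2$, on each of which a translate of $\chi_0$ is at least $1/2$. Summing over $s$, we obtain
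\begin{equation*}
aN(x)\leq N(y)+2^{d+2}\epsilon_RN(x).
\end{equation*}
Fixing a large $R$ gives $\|x\|_1\leq C\|y\|_1$. Thus the absolute column sums of $T_U(b)^{-1}$ are at most $C$. So are the row sums, since the matrix is Hermitian.

For infinite $U$, the operator $T_U(b)$ is bounded and coercive on $\ell_2$, so the inverses of its finite sections converge strongly to its inverse. Fatou's lemma gives the same bound for the row and column sums. This proves the result for every $p$. \hfill$\Box$

\begin{lemma}\label{lem:local}
Let $\K$ be a compact convex subset of $\A$ consisting of positive $m\times m$ functions. Let $\K_\delta$ be the set of Hermitian functions within $\|\cdot\|_1$-distance $\delta$ of $\K$. There are $\delta,\eta_1>0$ and $C$, depending only on $\K$, such that the following hold for all $\Lambda$, $S$ and $p$.
\begin{itemize}
\item[(a)] Any $u,u'\in\K_\delta$ are positive and satisfy
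\begin{gather*}
\|u^{-1}-u'^{-1}\|_1\leq C\|u-u'\|_1,\qquad\|T_S(u^{-1})^{-1}\|_{p\to p}\leq C,\\
\|u-u'\|_p\leq C\|P_\Lambda(u^{-1}-u'^{-1})\|_p+C\|(u-u')-P_\Lambda(u-u')\|_p.
\end{gather*}
\item[(b)] If $q_0\in V_\Lambda\cap\K_{\delta/2}$, $e\in V_\Lambda$ and $\|e\|_1\leq\eta_1$, then some $q\in V_\Lambda\cap\K_\delta$ satisfies $P_\Lambda q^{-1}=P_\Lambda q_0^{-1}+e$.
\end{itemize}
\end{lemma}
\noindent PROOF. The inverses of the elements of $\K$ form a compact subset of $\A$. By a Neumann series, for small $\delta$ the elements of the convex set $\K_\delta$ are positive, and inversion is bounded and Lipschitz on this set.

For $u,u'\in\K_\delta$, put $u_s=u'+s(u-u')$ and define
\begin{equation*}
B_{u,u'}z=\int_0^1u_s^{-1}z\,u_s^{-1}\,ds,\qquad\text{so that}\qquad u^{-1}-u'^{-1}=-B_{u,u'}(u-u').
\end{equation*}
Regard the matrix $z$ as a vector of length $m^2$. Then $B_{u,u'}$ is multiplication by a positive $m^2\times m^2$ function in $\A$. This function is bounded and Lipschitz in $(u,u')$ for the norm $\|\cdot\|_1$.

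For $u,u'\in\K$, Lemma \ref{lem:linear} bounds the inverses of $T_\Lambda(B_{u,u'})$ and $T_S(u^{-1})$. After decreasing $\delta$, a second Neumann series extends these bounds to $\K_\delta$. With $z=u-u'$ we have
\begin{equation*}
T_\Lambda(B_{u,u'})P_\Lambda z=-P_\Lambda(u^{-1}-u'^{-1})-P_\Lambda B_{u,u'}(z-P_\Lambda z),
\end{equation*}
and (a) follows.

For (b), let $T=T_\Lambda(B_{q_0,q_0})$, which maps $V_\Lambda$ onto itself. On the ball $\|z\|_1\leq a$ of $V_\Lambda$, where $a\leq\delta/2$, define
\begin{equation*}
\Psi(z)=z+T^{-1}\big[P_\Lambda\{(q_0+z)^{-1}-q_0^{-1}\}-e\big].
\end{equation*}
Then $\|\Psi(0)\|_1\leq C\|e\|_1$ and
\begin{equation*}
\Psi(z)-\Psi(z')=T^{-1}P_\Lambda(B_{q_0,q_0}-B_{q_0+z,q_0+z'})(z-z').
\end{equation*}
Thus $\Psi$ has Lipschitz constant at most $Ca$. Choose $a$ with $Ca\leq1/2$, and then $\eta_1$ with $C\eta_1\leq a/2$. Then $\Psi$ is a contraction of the ball, and its fixed point $z$ gives $q=q_0+z$. \hfill$\Box$

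\vspace{1em}

\noindent{\bf PROOF of Theorem \ref{thm:approx}} \hspace{0.3em}
In case (a), let $\K$ be the set of all Hermitian functions that satisfy (\ref{eq:stable}). It is compact and convex in $\A$, and by Corollary \ref{cor:fit} it contains every $q_\Lambda$. Take a limit point in $\A$ of the fits along patterns that increase to the set of all triples. By (\ref{eq:match}) its inverse is $f$, so $f^{-1}\in\K$. Lemma \ref{lem:local}(b), with $q_0=q_\Lambda$ and $\eta=\eta_1$, gives a solution $q\in\K_\delta$.

In case (b), let $\K=\{f^{-1}\}$ and $q_0=P_\Lambda f^{-1}$. For small $\eta$ we have $q_0\in\K_{\delta/2}$ and
\begin{equation*}
\|e+P_\Lambda(f-q_0^{-1})\|_1\leq\eta+C\tau_1(\Lambda)\leq\eta_1.
\end{equation*}
Lemma \ref{lem:local}(b), with $e+P_\Lambda(f-q_0^{-1})$ in place of $e$, again gives a solution $q\in\K_\delta$.

If $q'$ is another positive solution, then $\int\tr[(q'-q)(q'^{-1}-q^{-1})]=0$. By (\ref{eq:mono}), $q'=q$.

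The upper bound in (\ref{eq:B1}) is Lemma \ref{lem:local}(a) with $u=q$ and $u'=f^{-1}$. The lower bound holds because $q$ has no coefficients outside $\Lambda$. Next,
\begin{equation*}
T_S(q^{-1})^{-1}-T_S(f)^{-1}=T_S(q^{-1})^{-1}\,T_S(f-q^{-1})\,T_S(f)^{-1}.
\end{equation*}
By Lemma \ref{lem:local}(a), the outer factors have norm at most $C$ and the middle factor has norm at most $C\|q-f^{-1}\|_1$. This proves (\ref{eq:B2}).

For $S=\Z^d$, the difference is convolution with the coefficients of $q-f^{-1}$. Its norm on $\ell_1$ is its largest absolute column sum, which is at least $\|q-f^{-1}\|_1/m\geq\tau_1(\Lambda)/m$. \hfill$\Box$

\vspace{1em}

\noindent{\bf PROOF of Theorem \ref{thm:converse}} \hspace{0.3em}
Theorem \ref{thm:approx}(b) shows that (a) implies (b), and Assumption \ref{assum:A}(i) shows that (b) implies (c).

Suppose that (c) holds and $\sum_r|c(r)|=\infty$. Since $c$ is real and even, there are a sign $\varsigma\in\{-1,1\}$ and a coordinate $i$ such that $\sum_{r\in W}|c(r)|=\infty$, where
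\begin{equation*}
W=\{r:\ \varsigma c(r)>0,\ r_i=|r|_\infty>0\}.
\end{equation*}
We will find $\eta\in(0,1)$, depending only on $\kappa$, such that every pattern $\Lambda\supset\Lambda_0$ has an extension $\Lambda'$ whose fit at frequency zero satisfies
\begin{equation}\label{eq:drift}
\varsigma\{q_{\Lambda'}(0)-q_\Lambda(0)\}\leq-\eta/(16\kappa^2).
\end{equation}
Repeating this step contradicts (c).

\vspace{0.5em}
\noindent\emph{Step 1. Choice of the new lags.} Fix $\Lambda$. There are $b>0$ and a neighbourhood $\mathcal U$ of $q_\Lambda$ in $V_\Lambda$ such that every $q_1\in\mathcal U$ is positive and satisfies $(2\kappa)^{-1}\leq|q_1|\leq2\kappa$ on the complex strip $|\operatorname{Im}\omega|\leq b$. Shifting the contour of integration gives
\begin{equation}\label{eq:cauchy}
|\widehat{q_1^{-k}}(r)|\leq(2\kappa)^ke^{-b|r|}\qquad k\geq1,\ q_1\in\mathcal U.
\end{equation}
Choose an integer $N$ with $\sum_{|r|\geq N/2}e^{-b|r|}\leq\eta$.

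Some coset of $N\Z^d$ meets $W$ in a set on which $|c|$ is not summable. Also, $c(r)\to0$. Hence, for every large $R\geq N$, this intersection has a finite subset $\Gamma_+$ in $\{r_i\geq R\}$ such that $\Gamma=\Gamma_+\cup(-\Gamma_+)$ is disjoint from $\Lambda$ and
\begin{equation*}
\eta\leq\sum_{r\in\Gamma}|c(r)|\leq2\eta.
\end{equation*}
Distinct points of $\Gamma$ are at least $N$ apart. Put $\Lambda'=\Lambda\cup\Gamma$, and write $q_{\Lambda'}=q_1+u$, where $q_1\in V_\Lambda$ and $u$ has its lags in $\Gamma$. We let $P_\Gamma$ denote the projection onto these lags.

\vspace{0.5em}
\noindent\emph{Step 2. The old coefficients.} By (\ref{eq:match}) for the two patterns,
\begin{equation*}
\int\frac{(q_{\Lambda'}-q_\Lambda)^2}{q_{\Lambda'}q_\Lambda}=\int(q_{\Lambda'}-q_\Lambda)\,P_\Gamma(q_\Lambda^{-1}-f).
\end{equation*}
Thus $\|q_{\Lambda'}-q_\Lambda\|_2\leq\kappa^2\|P_\Gamma(q_\Lambda^{-1}-f)\|_2$, which tends to zero as $R\to\infty$. Since $V_\Lambda$ is finite dimensional, and in view of (\ref{eq:cauchy}), we can fix $R$ so large that
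\begin{equation}\label{eq:old}
q_1\in\mathcal U,\qquad|q_1(0)-q_\Lambda(0)|\leq\eta/(16\kappa^2),\qquad\|P_\Gamma q_1^{-1}\|_1\leq\eta^2.
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 3. The new coefficients.} The function $u$ solves
\begin{equation}\label{eq:new}
P_\Gamma(q_1+u)^{-1}=P_\Gamma f.
\end{equation}
By (\ref{eq:mono}), it is the only real solution with lags in $\Gamma$ for which $q_1+u$ is positive.

At most one point of $\Gamma$ lies at distance less than $N/2$ from any given lag. Hence (\ref{eq:cauchy}) gives
\begin{equation*}
\|P_\Gamma(q_1^{-k}z)\|_1\leq2(2\kappa)^k\|z\|_1\qquad z\in\A.
\end{equation*}
Put $s=\int q_1^{-2}$, which lies between $(2\kappa)^{-2}$ and $(2\kappa)^2$. If $z$ has its lags in $\Gamma$, the same reasoning gives
\begin{equation*}
\|P_\Gamma(q_1^{-2}z)-sz\|_1\leq(2\kappa)^2\eta\|z\|_1.
\end{equation*}
Now consider the real $z$ with lags in $\Gamma$ and $\|z\|_1\leq12\kappa^2\eta$. For small $\eta$, the function $q_1+z$ is positive, and $P_\Gamma(q_1+z)^{-1}=-sz+\mathcal R(z)$, where
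\begin{equation*}
\mathcal R(z)=P_\Gamma q_1^{-1}-\{P_\Gamma(q_1^{-2}z)-sz\}+\sum_{k\geq2}P_\Gamma\{q_1^{-k-1}(-z)^k\}.
\end{equation*}
By the bounds above, on this ball $\|\mathcal R(z)\|_1\leq C_\kappa\eta^2$ and $\mathcal R$ has Lipschitz constant at most $C_\kappa\eta$. Here $C_\kappa$ depends only on $\kappa$.

For $\eta$ small in terms of $\kappa$, the map $z\mapsto s^{-1}\{\mathcal R(z)-P_\Gamma f\}$ is therefore a contraction of the ball. Its fixed point solves (\ref{eq:new}), and so equals $u$. Since $\varsigma(P_\Gamma f)(0)=\sum_{r\in\Gamma}|c(r)|\geq\eta$, we obtain
\begin{equation*}
\varsigma u(0)\leq s^{-1}(C_\kappa\eta^2-\eta)\leq-\eta/(8\kappa^2),
\end{equation*}
provided that $C_\kappa\eta\leq1/2$. Together with (\ref{eq:old}), this proves (\ref{eq:drift}) and the theorem. \hfill$\Box$

\end{document}
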